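\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{\it Remark}
\newcommand{\qed}{\hfill $\square$\vspace{1ex}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Alt}{\operatorname{Alt}}
\newcommand{\FSym}{\operatorname{FSym}}

\title{Identifiability of finite mixtures of inverse Batschelet and other asymmetric circular and cylindrical distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Miyata, Shiohama and Abe asked whether the inverse Batschelet distribution is identifiable, and whether finite mixtures of asymmetric circular and cylindrical distributions are. We prove that all finite mixtures of inverse Batschelet distributions with positive concentrations are identifiable. The method also applies when each component has its own unknown symmetric base density and its own unknown skewing map $\phi+P(\phi)$, where $P$ is an even trigonometric polynomial of any degree with least period $2\pi$. Suppose that the maps are pairwise inequivalent, and that the bases are non-uniform, real-analytic and continuable in the complex plane with finitely many singular points per period apart from poles. Then the mixture determines the number of components, the maps up to equivalence, and each weighted component up to an additive constant. Real analyticity alone is not sufficient. The proof uses the monodromy of generalized Kepler equations. We also prove identifiability for mixtures of sine-skewed von Mises, sine-skewed wrapped Cauchy, M\"obius transformed cardioid and two cylindrical distributions, after components that combine into a single one have been merged.
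\end{abstract}

\section{Introduction}
The components of a finite mixture can be estimated consistently only if the mixture determines them. Following Teicher (1963) and Yakowitz and Spragins (1968), we call a class of finite mixtures identifiable if two members with the same distribution have the same number of components and, up to order, the same weights and parameters. Weights are always positive, and no exceptional set of parameters is allowed.

For symmetric circular components, identifiability was established by Fraser et al.\ (1981), Kent (1983) and Holzmann et al.\ (2004). Asymmetric components are commonly built from a symmetric base density in one of three ways: sine-skewing (Umbach and Jammalamadaka, 2009; Abe and Pewsey, 2011), M\"obius transformation (Kato and Jones, 2010; Wang and Shimizu, 2012), and transformation of scale (Jones and Pewsey, 2012). The last construction gives the inverse Batschelet distribution, a unimodal model with separate parameters for location, concentration, skewness and peakedness. Sine-skewing also underlies the cylindrical models of Abe and Ley (2017) and Imoto et al.\ (2019).

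Miyata et al.\ (2019) used trigonometric moments and Diophantine approximation to identify a single distribution in several sine-skewed, M\"obius transformed and cylindrical families. They left open the identifiability of even one inverse Batschelet distribution, and that of finite mixtures of asymmetric circular and cylindrical distributions. Sine-skewed wrapped Cauchy mixtures with a known number of components were discussed by Miyata et al.\ (2020). Aboussalah (2026) treats mixtures from a different, exponential family of cylindrical distributions.

We answer both questions for the models above, and for transformation of scale we prove a result that needs no parametric model. Mixtures with an unknown component shape have been studied by Bordes et al.\ (2006) and Hunter et al.\ (2007) on the line, and by Lacour and Pham Ngoc (2022) on the circle. Their explicit results concern two or three shifted copies of one density. Here the number of components is arbitrary, and every component has its own unknown base and skewing map. In return, we impose a condition on the analytic continuation of the bases. It holds for the usual analytic circular densities, and we show that it cannot be dropped.

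The proof rests on the fact that $z+P(z)=\theta$ has infinitely many complex solutions when $P$ is a non-constant trigonometric polynomial. As $\theta$ travels around a closed path, the solutions are permuted. We show that the solutions belonging to different components can be permuted independently. Every component but one can then be steered away from its singularities, and the remaining component has nothing to cancel against. Complex continuation has been used for mixtures before (e.g., Kent, 1983; Shi, 2026). Our use of permutation groups follows the work of Ritt (1922) on composite polynomials, and is related to the study of linear relations among inverse branches of a polynomial by Pakovich and Muzychuk (2009).

Section~\ref{sec:main} states the general theorems. Sections~\ref{sec:circ} and~\ref{sec:cyl} treat circular and cylindrical families, and Section~\ref{sec:concl} concludes. The proofs are in Appendix~\ref{app:proofs}, and the required properties of the maps $z+P(z)$ are established in Appendix~\ref{app:mono}.

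\section{Main results}\label{sec:main}
We regard circular densities as $2\pi$-periodic functions on $\R$. A \emph{skewing map} is a function
\[
E(\phi)=\phi+P(\phi),
\]
where $P$ is a real even trigonometric polynomial with least period $2\pi$ and $|P'|\le 1$ on $\R$. It defines a homeomorphism of the circle, and the constant term of $P$ is a location parameter. For an even circular density $g$, set
\[
f(\theta|E,g)=g(E^{-1}(\theta)),\qquad
f^{*}(\theta|E,g)=\frac{g(E^{-1}(\theta))}{E'(E^{-1}(\theta))}.
\]
The first function is the transformation of scale of $g$. It integrates to one because $gP'$ is odd. The second is the density of $E(\Phi)$ when $\Phi$ has density $g$.

Neither density changes when $(E,g)$ is replaced by $(E(\cdot+m\pi),g(\cdot+m\pi))$ with $m\in\Z$. We therefore call $E$ and $E(\cdot+m\pi)$ \emph{equivalent}.

A subset of $\C$ is \emph{periodically finite} if it equals $\Sigma_0+2\pi\Z$ for a finite set $\Sigma_0$. A meromorphic germ is \emph{of finite type} if it can be continued meromorphically along every path that avoids some periodically finite set. The continuation may be multivalued and may have any number of poles, and its growth is unrestricted. Sums, products and translates of germs of finite type are of finite type.

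Let $\mathcal{B}$ be the class of even, real-analytic circular densities of finite type. It contains the von Mises, wrapped Cauchy, wrapped normal and cardioid densities, which are meromorphic on $\C$. It also contains every even analytic density that solves a linear differential equation with trigonometric polynomial coefficients, such as those of Jones and Pewsey (2005).

\begin{theorem}\label{thm:main}
Let $E_1,\dots,E_k$ be pairwise inequivalent skewing maps, and likewise $\tilde E_1,\dots,\tilde E_l$. Let $g_j,\tilde g_j\in\mathcal{B}$ and $w_j,\tilde w_j>0$.
\begin{list}{}{}
\item[(a)] Suppose that none of the bases is uniform and that
\begin{equation}\label{eq:two}
\sum_{j=1}^{k}w_jf(\theta|E_j,g_j)=\sum_{j=1}^{l}\tilde w_jf(\theta|\tilde E_j,\tilde g_j)
\end{equation}
for almost all $\theta$. Then $k=l$. After relabelling, $E_j$ is equivalent to $\tilde E_j$, and $w_jf(\cdot|E_j,g_j)-\tilde w_jf(\cdot|\tilde E_j,\tilde g_j)$ is constant for each $j$.
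\item[(b)] Suppose that (\ref{eq:two}) holds with $f^{*}$ in place of $f$. Then $k=l$. After relabelling, $E_j$ is equivalent to $\tilde E_j$, $w_j=\tilde w_j$, and $f^{*}(\cdot|E_j,g_j)=f^{*}(\cdot|\tilde E_j,\tilde g_j)$ for each $j$.
\end{list}
\end{theorem}

The constants in (a) are unavoidable, since a uniform part can be moved between components with positive bases. They do not affect the modes of the components. They vanish if the mixtures are written as a uniform background plus components whose bases have minimum zero. Skewing is essential: without it, any mixture of cardioid densities is again a cardioid density.

\begin{remark}
The components in (a) approximate uniformly every continuous density $f$ that is strictly monotone on both arcs between its mode and antimode. Indeed, write the upper level set of length $2\phi$ as $[P(\phi)-\phi,P(\phi)+\phi]$ for $0\le\phi\le\pi$, and extend $P$ evenly and periodically. The level sets are nested, so $P$ is $1$-Lipschitz, and $g(\phi)=f(\phi+P(\phi))$ is an even density (compare Jones, 2014). Now replace $P$ and $g$ by their Fej\'er means, adjusting $P$ slightly if needed to obtain least period $2\pi$.
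\end{remark}

Theorem~\ref{thm:main} rests on the following separation theorem, which assumes no symmetry.

\begin{theorem}\label{thm:sep}
Let $E_j(z)=z+P_j(z)$, $j=1,\dots,N$, where the $P_j$ are non-constant real trigonometric polynomials. Assume that $E_i\ne E_j(\cdot+c)$ for all $i\ne j$ and $c\in\R$. Let $\phi_j$ be a holomorphic branch of $E_j^{-1}$ near a point $\theta_0$, and let $h_j$ be a germ of finite type at $\phi_j(\theta_0)$. If $\sum_{j}h_j\circ\phi_j$ extends to a meromorphic function on $\C$, then so does each $h_j\circ\phi_j$.
\end{theorem}

The finite type assumption in Theorem~\ref{thm:main}(a) cannot be omitted.

\begin{proposition}\label{prop:sharp}
There is a mixture of three densities $f(\cdot|E_j,g_j)$, with pairwise inequivalent skewing maps and von Mises bases, that equals a mixture of two such densities with inequivalent skewing maps and positive, even, unimodal, real-analytic bases.
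\end{proposition}

\subsection{Application to circular distributions}\label{sec:circ}
For $0\le a\le1$, let $K_a(z)=z-a\sin z$ be the function in Kepler's equation, and put
\[
E_{\xi,\nu}(\phi)=\xi+\phi-\nu(1+\cos\phi),\qquad
t_\lambda=K_{(1-\lambda)/2}\circ K_{(1+\lambda)/2}^{-1}.
\]
The inverse Batschelet density of Jones and Pewsey (2012) is
\begin{equation}\label{eq:IB}
f_{\mathrm{IB}}(\theta|\xi,\kappa,\nu,\lambda)\propto
\exp\bigl\{\kappa\cos t_\lambda(E_{\xi,\nu}^{-1}(\theta))\bigr\}.
\end{equation}
For $\lambda>-1$, the function $t_\lambda(\phi)$ is usually written in the equivalent form $\{(1-\lambda)\phi+2\lambda K_{(1+\lambda)/2}^{-1}(\phi)\}/(1+\lambda)$. The parameter space is
\[
\Gamma_{\mathrm{IB}}=\{(\xi,\kappa,\nu,\lambda)\,|\,0\le\xi<2\pi,\ \kappa>0,\ |\nu|\le1,\ |\lambda|\le1\}.
\]
The excluded value $\kappa=0$ gives the uniform density whatever the other parameters are.

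\begin{theorem}\label{thm:IB}
The densities (\ref{eq:IB}) indexed by $\Gamma_{\mathrm{IB}}$, together with the uniform density, are linearly independent. Hence the inverse Batschelet family is identifiable, and so is the class of all its finite mixtures, with or without a uniform component.
\end{theorem}

This covers symmetric components, components that share any proper subset of their parameters, and the boundary cases $|\nu|=1$ and $|\lambda|=1$.

The other two constructions can be handled by shorter arguments. First consider the sine-skewed densities
\begin{equation}\label{eq:ss}
f_0(\theta-\mu|\psi)\{1+\lambda\sin(\theta-\mu)\},\qquad 0\le\mu<2\pi,\quad |\lambda|\le1,
\end{equation}
where $f_0(\cdot|\psi)$ is even. Since (\ref{eq:ss}) is affine in $\lambda$, components with the same $(\mu,\psi)$ combine into one, so these pairs must be taken distinct. Assume that the cosine moments $a_p(\psi)$ of $f_0(\cdot|\psi)$ are non-zero, and let
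\[
r_p(\psi)=\frac{a_{p-1}(\psi)-a_{p+1}(\psi)}{a_p(\psi)},\qquad p\ge1.
\]

\begin{proposition}\label{prop:ss}
Assume that
\begin{list}{}{}
\item[(i)] for some $c\ge0$, we have $r_p(\psi)=O(p^c)$ for every $\psi$, and any two distinct values of $\psi$ can be labelled so that $p^{c}a_p(\psi_1)/a_p(\psi_2)\to0$;
\item[(ii)] for every $\psi$, the sequence $r_p(\psi)$ has a non-zero limit in $[-\infty,\infty]$.
\end{list}
Then finite mixtures of (\ref{eq:ss}) with distinct pairs $(\mu_j,\psi_j)$ are identifiable. If (ii) is replaced by $\inf_p|r_p(\psi)|>0$, the conclusion can fail, even for a single positive, unimodal, real-analytic base.
\end{proposition}

Miyata et al.\ (2019) verified (i) for the wrapped Cauchy bases, $0<\rho<1$, and the von Mises bases, $\kappa>0$. There $r_p=1/\rho-\rho$ and $r_p=2p/\kappa$, respectively, so (ii) holds too. The last assertion of the proposition shows that their general conditions for one component do not suffice for mixtures.

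Next, let $M$ be a M\"obius transformation of the unit disc onto itself. The M\"obius transform of a circular density $g$ is the density of $\arg M(e^{\ii\Phi})$, where $\Phi$ has density $g$. We call $M(0)$ its centre.

\begin{proposition}\label{prop:mob}
Consider finite mixtures of M\"obius transforms with distinct centres, whose bases are unknown but extend to entire functions. Within this class, a mixture determines its number of components, centres, weights and component densities.
\end{proposition}

This applies to the von Mises bases of Kato and Jones (2010) and the cardioid bases of Wang and Shimizu (2012). In the cardioid case, components with the same centre combine into one, so the restriction is necessary.

\subsection{Application to cylindrical distributions}\label{sec:cyl}
After a one-to-one change of parameters, the densities of Abe and Ley (2017) and Imoto et al.\ (2019) are proportional to
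\begin{equation}\label{eq:cyl}
\{1+\lambda\sin(\theta-\mu)\}\,x^{\alpha-1}
L_\eta\bigl(\beta x^{\alpha}\{1-\rho\cos(\theta-\mu)\}\bigr),\qquad x>0,
\end{equation}
where $\alpha,\beta>0$, $0<\rho<1$, $0\le\mu<2\pi$ and $|\lambda|\le1$. The first model has $L_\infty(t)=e^{-t}$, and the second has $L_\eta(t)=(1+t)^{-\eta-1}$ with $0<\eta<\infty$. Again, components that differ only in $\lambda$ combine into one. This is the only ambiguity, even if both models occur in the same mixture.

\begin{proposition}\label{prop:cyl}
Finite mixtures of the densities (\ref{eq:cyl}) with distinct vectors $(\alpha_j,\beta_j,\eta_j,\rho_j,\mu_j)$ are identifiable.
\end{proposition}

\section{Concluding Remarks}\label{sec:concl}
We have shown that finite mixtures of inverse Batschelet distributions are identifiable throughout $\Gamma_{\mathrm{IB}}$. Theorem~\ref{thm:main} shows that the skewing map itself separates the components, provided that the bases are of finite type. The precise form of the bases plays no role.

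These results are qualitative. Proposition~\ref{prop:sharp} suggests that stable estimation with unknown bases will require quantitative restrictions on their continuation. It would be useful to find such restrictions and the resulting rates. Another question is whether Theorem~\ref{thm:sep} has an analogue for transformations of the torus or the sphere.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Abe T, Ley C (2017) A tractable, parsimonious and flexible model for cylindrical data, with applications. Econom Stat 4:91--104

Abe T, Pewsey A (2011) Sine-skewed circular distributions. Stat Papers 52:683--707

Aboussalah AM (2026) The curved exponential family of cylindrical distributions: m-projection, curvature and a test of the von Mises--Fisher component. arXiv:2611.28598

Bordes L, Mottelet S, Vandekerkhove P (2006) Semiparametric estimation of a two-component mixture model. Ann Stat 34:1204--1232

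Borel \'E (1897) Sur les z\'eros des fonctions enti\`eres. Acta Math 20:357--396

Dixon JD, Mortimer B (1996) Permutation Groups. Springer, New York

Fraser MD, Hsu YS, Walker JJ (1981) Identifiability of finite mixtures of von Mises distributions. Ann Stat 9:1130--1131

Herman MR (1979) Sur la conjugaison diff\'erentiable des diff\'eomorphismes du cercle \`a des rotations. Publ Math IH\'ES 49:5--233

Holzmann H, Munk A, Stratmann B (2004) Identifiability of finite mixtures -- with applications to circular distributions. Sankhy\=a 66:440--449

Hunter DR, Wang S, Hettmansperger TP (2007) Inference for mixtures of symmetric distributions. Ann Stat 35:224--251

Imoto T, Shimizu K, Abe T (2019) A cylindrical distribution with heavy-tailed linear part. Jpn J Stat Data Sci 2:129--154

Jones MC (2014) Generating distributions by transformation of scale. Stat Sinica 24:749--771

Jones MC, Pewsey A (2005) A family of symmetric distributions on the circle. J Am Stat Assoc 100:1422--1428

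Jones MC, Pewsey A (2012) Inverse Batschelet distributions for circular data. Biometrics 68:183--193

Kato S, Jones MC (2010) A family of distributions on the circle with links to, and applications arising from, M\"obius transformation. J Am Stat Assoc 105:249--262

Kent JT (1983) Identifiability of finite mixtures for directional data. Ann Stat 11:984--988

Lacour C, Pham Ngoc TM (2022) Semiparametric inference for mixtures of circular data. Electron J Stat 16:3482--3522

Miyata Y, Shiohama T, Abe T (2019) Identifiability of asymmetric circular and cylindrical distributions. arXiv preprint

Miyata Y, Shiohama T, Abe T (2020) Estimation of finite mixture models of skew-symmetric circular distributions. Metrika 83:895--922

Pakovich F, Muzychuk M (2009) Solution of the polynomial moment problem. Proc Lond Math Soc 99:633--657

Ritt JF (1922) Prime and composite polynomials. Trans Am Math Soc 23:51--66

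Shi Z (2026) Finite and compactly supported mixtures of multivariate logistic laws. arXiv:2612.10568

Teicher H (1963) Identifiability of finite mixtures. Ann Math Stat 34:1265--1269

Umbach D, Jammalamadaka SR (2009) Building asymmetry into circular distributions. Stat Probab Lett 79:659--663

Wang MZ, Shimizu K (2012) On applying M\"obius transformation to cardioid random variables. Stat Methodol 9:604--614

Yakowitz SJ, Spragins JD (1968) On the identifiability of finite mixtures. Ann Math Stat 39:209--214
\par}

\appendix
\section{Proofs}\label{app:proofs}
We use Lemmas~\ref{lem:cover} and~\ref{lem:indep} of Appendix~\ref{app:mono}, whose proofs do not depend on this appendix.\vspace{1ex}

{\sc Proof of Theorem} \ref{thm:sep}.
Let $\Sigma_j$ be a periodically finite set off which $h_j$ can be continued. Let $\Sigma$ consist of the sets $E_j(\Sigma_j)$ and the critical values of all the $E_j$. It is periodically finite because $E_j(z+2\pi)=E_j(z)+2\pi$. After moving $\theta_0$ slightly, we may assume that $\theta_0\notin\Sigma$.

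By Lemma~\ref{lem:cover}, paths in $\C\setminus\Sigma$ lift under $E_j$, and the lifts avoid $\Sigma_j$. Hence $F_j=h_j\circ\phi_j$ can be continued along every such path. The group $\Pi=\pi_1(\C\setminus\Sigma,\theta_0)$ acts on the fibre $\Omega_j=E_j^{-1}(\theta_0)$. It also acts on pairs consisting of a point of $\Omega_j$ and a continuation of $h_j$ at that point. We put $z_j=\phi_j(\theta_0)$ and compose paths from left to right.

For each $v\in\Sigma$, fix a disc $D_v$ centred at $v$ that contains no other point of $\Sigma$. A \emph{lasso} follows a path $\gamma$ in $\C\setminus\Sigma$ from $\theta_0$ into some $D_v$, circles $v$ once inside $D_v$, and returns along $\gamma$. Lassos generate $\Pi$.

Call $z\in\Omega_j$ \emph{good} for $\gamma$, or for its lassos, if the lift of $\gamma$ from $z$ ends in a component of $E_j^{-1}(D_v)$ that misses $\Sigma_j$ and is mapped biholomorphically onto $D_v$. By Lemma~\ref{lem:cover}, all but finitely many points of $\Omega_j$ are good for a given $\gamma$. Such a component is simply connected. Thus, if $z$ is good and $h$ is any continuation of $h_j$ at $z$, the lasso fixes the pair $(z,h)$. Moreover, the corresponding branch of $F_j$, continued along $\gamma$, extends meromorphically to $D_v$.

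Fix a path $\gamma$ ending in $D_v$. By Lemma~\ref{lem:indep}, some element of $\Pi$ carries $z_j$ to a point that is good for $\gamma$, simultaneously for all $j\ge2$. Write this element as a product of lassos $\ell_1\cdots\ell_n$. For each $m$, the same lemma provides $\sigma_m\in\Pi$ that acts trivially on $\Omega_2,\dots,\Omega_N$ and carries $z_1$ to a point that is good for $\ell_m$. Then $\sigma_m\ell_m\sigma_m^{-1}$ fixes $(z_1,h_1)$ and acts on $\Omega_2,\dots,\Omega_N$ as $\ell_m$ does. Consequently,
\[
\tau=(\sigma_1\ell_1\sigma_1^{-1})\cdots(\sigma_n\ell_n\sigma_n^{-1})
\]
fixes the germ $F_1$ and carries every $z_j$, $j\ge2$, to a point that is good for $\gamma$.

Continue $F_1+\dots+F_N$ along $\tau\gamma$. The sum is meromorphic on $\C$, and the terms with $j\ge2$ now extend meromorphically to $D_v$. Hence so does the first term, which is the continuation of $F_1$ along $\gamma$ alone.

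Since $\gamma$ was arbitrary, every lasso fixes $F_1$. Thus $F_1$ is single-valued on $\C\setminus\Sigma$ and meromorphic at each point of $\Sigma$. The same argument applies to every index. \qed

The next lemma explains why symmetry of the base is incompatible with such an extension.

\begin{lemma}\label{lem:common}
Let $P$ be a non-constant real trigonometric polynomial, and let $r\in\R\setminus\{0,1\}$. Let $R$ be a meromorphic function that tends to a finite non-zero constant, uniformly as $|\im z|\to\infty$. Suppose that $H_1$ and $H_2$ are meromorphic on $\C$, that $H_1$ is $2\pi$-periodic, and that
\[
H_1(z+P(z))=R(z)H_2(z+rP(z)).
\]
Then $H_2$ is constant.
\end{lemma}

{\sc Proof}.
Put $E(z)=z+P(z)$, so that $z+rP(z)=rE(z)+(1-r)z$. Let $y$ be any point that is not a pole of $H_2$. By Lemma~\ref{lem:cover}(b), there are $z_m$ with $z_m+rP(z_m)=y$ and $|\im z_m|\to\infty$. By Lemma~\ref{lem:cover}(a), for large $m$ there are $\epsilon_m\ne0$ with $\epsilon_m\to0$ and $E(z_m+\epsilon_m)=E(z_m)+2\pi$.

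The periodicity of $H_1$ gives
\[
H_2\bigl(y+2\pi r+(1-r)\epsilon_m\bigr)
=\frac{R(z_m)}{R(z_m+\epsilon_m)}H_2(y)=H_2(y)+o(|\epsilon_m|),
\]
because $R'(z)\to0$ as $|\im z|\to\infty$, by Cauchy's estimate. Hence $H_2$ is finite at $y+2\pi r$ and has derivative zero there. Since $y$ was arbitrary, $H_2$ is constant. \qed

{\sc Proof of Theorem} \ref{thm:main}.
Suppose that $E=\mathrm{id}+P$ and $E(\cdot+c)$ are both skewing maps, with $c\in\R$. Then $P$ is symmetric about both $0$ and $c$, so $2c$ is a period of $P$ and $c\in\pi\Z$. Thus inequivalent skewing maps satisfy the hypothesis of Theorem~\ref{thm:sep}.

We may choose representatives so that equivalent maps on the two sides of (\ref{eq:two}) are equal. For each map $E$ that occurs, let $h_E$ be its weighted base on the left minus its weighted base on the right, an absent term being zero. Then $h_E$ is even, periodic, real-analytic and of finite type.

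(a) We have $\sum_Eh_E\circ E^{-1}=0$. Apply Theorem~\ref{thm:sep} at a real point where all the inverses are analytic. For each $E$ we obtain a meromorphic function $H$ on $\C$ with $h_E=H\circ E$ on an interval, and hence on $\R$. Thus $H\circ E$ is even and periodic on $\C$. It follows that $H$ is $2\pi$-periodic and that
\[
H(z+P(z))=H(-z+P(z)).
\]
Lemma~\ref{lem:common}, with $r=-1$, $R=1$ and $H_2(y)=H(-y)$, shows that $H$ is constant. Hence $h_E$ is constant. No base is uniform, so each $E$ occurs on both sides, and (a) follows.

(b) Applying Theorem~\ref{thm:sep} to the germs $h_E/E'$ gives $h_E=(H\circ E)E'$, with $H$ meromorphic and $2\pi$-periodic. Evenness now reads
\[
H(z+P(z))=\frac{1-P'(z)}{1+P'(z)}\,H(-z+P(z)).
\]
The fraction tends to $-1$ as $|\im z|\to\infty$, so $H$ is constant by Lemma~\ref{lem:common}. Since $H\cdot(1+P')$ is even and $P'$ is odd and non-zero, $H=0$. Therefore $h_E=0$. Each $E$ occurs on both sides, and integration shows that its two weights agree. \qed

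{\sc Proof of Proposition} \ref{prop:sharp}.
Let $\omega=\pi(\sqrt5-1)/2$. There is $c_0>0$ such that
\begin{equation}\label{eq:dio}
|\sin(p\omega)|\ge c_0/p\qquad(p\ge1).
\end{equation}
Put $E_\xi=E_{\xi,1/2}$ and $\sigma_\xi(\theta)=E_\xi(-E_\xi^{-1}(\theta))$. This is an analytic orientation-reversing involution of the circle. A function $F$ is $\sigma_\xi$-invariant exactly when $F\circ E_\xi$ is even.

On $\R$, the map $T_\xi=\sigma_\xi\circ\sigma_0$ is the identity for $\xi=0$ and translation by $4\pi$ for $\xi=2\pi$. By continuity, we can choose $\xi$ so that $T_\xi$ has rotation number $(\sqrt5-1)/2$. An analytic circle diffeomorphism with this rotation number is analytically conjugate to a rotation (Herman, 1979). Thus $T_\xi(t)=t+2\omega$ in some analytic coordinate $t$.

Since $\sigma_0T_\xi\sigma_0=T_\xi^{-1}$, the function $\sigma_0(t)+t$ is invariant under an irrational rotation, and so is constant. After a shift of $t$, we have $\sigma_0(t)=-t$ and $\sigma_\xi(t)=2\omega-t$. These involutions differ, so $E_0$ and $E_\xi$ are inequivalent.

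Let $g$ be an even von Mises density, and let $F=f(\cdot|E_{0,1/4},g)$. Denote by $b_p$ the sine coefficients of $F$ in the coordinate $t$. They decay exponentially, so by (\ref{eq:dio}) the function
\[
F_1(t)=\sum_{p\ge1}\frac{b_p\cos\{p(t-\omega)\}}{\sin(p\omega)}
\]
is analytic. It is $\sigma_\xi$-invariant, and $F-F_1$ is $\sigma_0$-invariant. Hence $F=g_0\circ E_0^{-1}+g_1\circ E_\xi^{-1}$ with $g_0$ and $g_1$ even and analytic. Therefore
\[
g\circ E_0^{-1}+g\circ E_\xi^{-1}+\epsilon F
=(g+\epsilon g_0)\circ E_0^{-1}+(g+\epsilon g_1)\circ E_\xi^{-1}.
\]
For small $\epsilon>0$, both $g+\epsilon g_0$ and $g+\epsilon g_1$ are positive and unimodal, because the two critical points of $g$ are non-degenerate. Normalizing gives the result. \qed

To prove Theorem~\ref{thm:IB}, we need a growth lemma. Let $\mathcal{E}$ be the space of finite sums $\sum_jc_j\exp(\kappa_jw)$ with distinct $\kappa_j>0$. Such a sum is bounded on $\re w\le0$. Unless all its coefficients vanish, its modulus is asymptotic to $|c|\exp(\kappa\re w)$ as $\re w\to\infty$, for some $c\ne0$ and $\kappa>0$.

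\begin{lemma}\label{lem:growth}
Let $0<a\le1$ and $b=1-a$. Let $A,B_{\pm1},C_{\pm1}\in\mathcal{E}$, with $A=0$ if $a=1/2$. Suppose that $H$ is meromorphic on $\C$ and that, on an interval,
\begin{equation}\label{eq:growth}
H(K_a(z))=A(\cos K_b(z))+\sum_{s=\pm1}\bigl\{B_s(s\sin z)+C_s(\cos K_1(z-s\pi/2))\bigr\}.
\end{equation}
Then $A$, $B_{\pm1}$ and $C_{\pm1}$ all vanish.
\end{lemma}

{\sc Proof}.
The identity extends to $\C$. Its right side is bounded on $\R$, and $K_a(\R)=\R$, so $H$ is bounded on $\R$.

For large $y$, let $z=x+\ii y$, where $x\in(0,\pi/2)$ satisfies $\cos x=y/(a\sinh y)$. Then $K_a(\pm z)$ is real. Hence the right side of (\ref{eq:growth}) stays bounded at $\pm z$ as $y\to\infty$. With $Y=\cosh y$, we have $x\to\pi/2$ and
\[
\sin z=Y+\ii y/a+o(1),\qquad \cos z=y/a-\ii Y+o(1),
\]
while $\im K_b(z)=(1-b/a)y$. We use the formula $\re\cos w=\cos(\re w)\cosh(\im w)$.

Since $K_1(z-s\pi/2)=z-s\pi/2+s\cos z$,
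\[
\re\cos K_1(z-s\pi/2)=\{s\cos(y/a)+o(1)\}\cosh\{Y-sy+o(1)\}.
\]
Fix $s$ and let $y\to\infty$ with $\cos(y/a)=s$. Eventually the argument of $C_s$ has real part at least $\exp(Y/2)$, and that of $C_{-s}$ has negative real part. The arguments of $A$ and $B_{\pm1}$ have modulus at most $\exp(O(y))$. Boundedness therefore forces $C_s=0$, for both values of $s$.

If $b>0$, then $\re K_b(z)$ tends continuously to $-\infty$. Thus $A(\cos K_b(z))$ is bounded along a sequence $y\to\infty$ with $\cos\re K_b(z)=0$. If $b=0$, its modulus is at most $\exp(O(y))$. In either case, evaluate (\ref{eq:growth}) at $sz$. The term $B_{-s}(-\sin z)$ is bounded, whereas $B_s(\sin z)$ grows exponentially in $Y$ unless $B_s=0$. Hence $B_{\pm1}=0$.

Finally, suppose that $a\ne1/2$. If $b>0$, then $\re\cos K_b(z)\to\infty$ along a sequence with $\cos\re K_b(z)=1$, since $b\ne a$. If $b=0$, the same limit holds along the whole curve. Hence $A=0$. \qed

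{\sc Proof of Theorem} \ref{thm:IB}.
Suppose that a constant plus a linear combination of the functions (\ref{eq:IB}), with distinct parameter vectors, is zero. We show in three steps that all coefficients vanish.

Step 1. We group the terms by the maps $m+K_a$, where $m\in[0,2\pi)$ and $0<a\le1$. Comparing Fourier coefficients shows that these maps satisfy the hypothesis of Theorem~\ref{thm:sep}.

If $\nu\ne0$, let $s$ be its sign, $a=|\nu|$ and $m\equiv\xi-\nu-s\pi/2\pmod{2\pi}$. Then $E_{\xi,\nu}(z-s\pi/2)\equiv m+K_a(z)$. At $\theta=m+K_a(z)$, the term is therefore a multiple of $\exp\{\kappa\cos t_\lambda(z-s\pi/2)\}$.

If $\nu=0$ and $\lambda\notin\{0,-1\}$, let $m=\xi$ and $a=(1+\lambda)/2\ne1/2$. At $\theta=m+K_a(z)$, the term is a multiple of $\exp\{\kappa\cos K_{1-a}(z)\}$.

All the remaining terms are entire in $\theta$. The functions of $z$ above are real-analytic outside a discrete set, and their germs are of finite type by Lemma~\ref{lem:cover}. Theorem~\ref{thm:sep} now gives, for each pair $(m,a)$, a meromorphic function $H$ on $\C$ such that
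\begin{equation}\label{eq:group}
H(K_a(z))=A(\cos K_{1-a}(z))+\sum_{s=\pm1}\sum_\lambda A_{s,\lambda}(\cos t_\lambda(z-s\pi/2))
\end{equation}
on an interval. Here $A,A_{s,\lambda}\in\mathcal{E}$, and $A=0$ if $a=1/2$. Within the group, distinct parameter vectors give distinct exponential terms in these sums. It therefore suffices to show that $A$ and all $A_{s,\lambda}$ vanish.

Step 2. We apply Theorem~\ref{thm:sep} to (\ref{eq:group}), now in the variable $z$. The maps are $s\pi/2+K_{a_\lambda}$, where $a_\lambda=(1+\lambda)/2$ and $\lambda\notin\{0,-1\}$. All other terms of (\ref{eq:group}) are meromorphic on $\C$. For each such $(s,\lambda)$, we obtain a meromorphic $\tilde H$ with
\[
\tilde H(K_{a_\lambda}(u))=A_{s,\lambda}(\cos K_{1-a_\lambda}(u)).
\]
Since $a_\lambda\ne1/2$, Lemma~\ref{lem:growth} gives $A_{s,\lambda}=0$. Because $t_0$ is the identity and $t_{-1}=K_1$, what is left of (\ref{eq:group}) has the form (\ref{eq:growth}). By the same lemma, all coefficients in the group vanish.

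Step 3. Only the entire terms remain. They are multiples of $e^{q}$, where $q$ is $0$, $\kappa\cos(\theta-\xi)$ or $\kappa\cos K_1(\theta-\xi)$. No two of these exponents differ by a constant. Indeed, the length of the range of $q$ determines $\kappa$, its maximizer determines $\xi$, and $q''(\xi)$ distinguishes the last two forms. Borel's theorem (Borel, 1897) states that the exponentials of entire functions with non-constant pairwise differences are linearly independent. This completes the proof. \qed

{\sc Proof of Proposition} \ref{prop:ss}.
The difference of two mixtures is a sum of terms $f_0(\theta-\mu_j|\psi_j)\{c_j+d_j\sin(\theta-\mu_j)\}$, with real $c_j,d_j$ and distinct $(\mu_j,\psi_j)$. Suppose that it is zero. Integration against $e^{\ii p\theta}$ gives
\[
\sum_je^{\ii p\mu_j}a_p(\psi_j)\{c_j+\ii d_jr_p(\psi_j)/2\}=0.
\]
Condition (i) totally orders the values $\psi_j$. Let $\psi$ be the dominant one, and divide by $a_p(\psi)$. We obtain
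\[
C(p)+\ii D(p)r_p(\psi)/2\to0,
\]
where $C(p)=\sum c_je^{\ii p\mu_j}$ and $D(p)=\sum d_je^{\ii p\mu_j}$ run over the indices with $\psi_j=\psi$.

A finite sum of this form that tends to zero has zero coefficients, as one sees by averaging against $e^{-\ii p\mu_j}$. If $r_p(\psi)$ has a finite limit $r\ne0$, then $c_j+\ii d_jr/2=0$, so $c_j=d_j=0$. If the limit is infinite, we get first $D=0$ and then $C=0$. Induction on the number of values of $\psi$ proves identifiability.

For the last assertion, take $\omega$ from (\ref{eq:dio}) and set $r_p=\beta/\sin(p\omega)$ with $\beta\ge3$. Then $|r_p|\ge\beta$ and $r_p=O(p)$. The map $(q_p)\mapsto(1/(r_p+q_{p+1}))$ is a contraction of the unit ball of $\ell^\infty$. Its fixed point satisfies $0<|q_p|\le1/(\beta-1)$ and $q_1>0$.

Put $a_0=1$ and $a_p=q_1\cdots q_p$. Then $(a_{p-1}-a_{p+1})/a_p=r_p$. For large $\beta$, we have $2\sum_{p\ge1}|a_p|<1$ and $\sum_{p\ge2}p^2|a_p|<a_1$. Hence
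\[
f_0(\theta)=\frac{1}{2\pi}\Bigl(1+2\sum_{p\ge1}a_p\cos p\theta\Bigr)
\]
is positive, unimodal and analytic.

Let $S(\theta)=f_0(\theta)\sin\theta$ and $J(\theta)=\beta f_0(\theta)-S(\theta+\omega)+S(\theta-\omega)$. For $p\ge1$, the $p$th trigonometric moment of $J$ is $a_p\{\beta-r_p\sin(p\omega)\}=0$. Thus $J$ is constant, and $J(\theta)-J(\theta-\pi)=0$. Add a small multiple of this relation to the equally weighted mixture with $\lambda_j=0$ and the six locations $0,\pm\omega,\pi,\pi\pm\omega$. This changes its weights and skewness parameters but not its density. \qed

{\sc Proof of Proposition} \ref{prop:mob}.
If $g$ is entire and periodic, then $g(\phi)\,d\phi$ is a holomorphic differential in the variable $e^{\ii\phi}\in\C\setminus\{0\}$. Its image under $M$ is holomorphic on the Riemann sphere, except at $M(0)$ and its reflection $M(\infty)$ in the unit circle.

Suppose that two mixtures are equal, and group the terms of their difference by centre. Each group equals minus the sum of the others, so it is holomorphic at its own two exceptional points as well. A holomorphic differential on the sphere is zero. Thus each centre occurs in both mixtures with the same weighted density, and integration gives equality of the weights. \qed

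{\sc Proof of Proposition} \ref{prop:cyl}.
We first show that the functions $t\mapsto e^{\alpha t}L_\eta(be^{\alpha t})$, for distinct triples $(\alpha,b,\eta)$ with $\alpha,b>0$, are linearly independent. Consider a relation in which all coefficients are non-zero.

If it contains terms with $\eta<\infty$, choose one of them with the largest $\alpha$, and let $b$ be its second parameter. The relation extends to the strip $|\im t|<\pi/\alpha$. As $t\to(\ii\pi-\log b)/\alpha$, only the terms with this $(\alpha,b)$ and finite $\eta$ are unbounded. Their orders $\eta+1$ are distinct, which is a contradiction. If all terms have $\eta=\infty$, they have distinct orders of decay as $t\to+\infty$, which is again a contradiction.

Now put $b_j(\theta)=\beta_j\{1-\rho_j\cos(\theta-\mu_j)\}$. The difference of two mixtures has the form
\[
\sum_j\{c_j+d_j\sin(\theta-\mu_j)\}x^{\alpha_j-1}L_{\eta_j}(b_j(\theta)x^{\alpha_j}),
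\]
with distinct vectors $(\alpha_j,\beta_j,\eta_j,\rho_j,\mu_j)$. For all but finitely many $\theta$ in a period, the triples $(\alpha_j,b_j(\theta),\eta_j)$ are distinct. If the difference is zero, the substitution $x=e^t$ gives $c_j+d_j\sin(\theta-\mu_j)=0$ for all such $\theta$. Hence $c_j=d_j=0$ for every $j$. \qed

\section{Monodromy of the maps $z+P(z)$}\label{app:mono}
Let $E(z)=z+P(z)$, where $P$ is a real trigonometric polynomial of degree $n\ge1$. The critical points and the critical values of $E$ form periodically finite sets. The function $P$ is bounded on horizontal strips, and $|P(z)|$ and $|E'(z)|$ have exact order $\exp(n|\im z|)$ as $|\im z|\to\infty$. We write $B(z,\delta)$ for an open disc.

\begin{lemma}\label{lem:cover}
(a) There are $\delta_0,Y_0>0$ with the following property. If $|\im z|\ge Y_0$ and $0<\delta\le\delta_0$, then $E$ is injective on $B(z,\delta)$, and the image contains $B(E(z),\delta|E'(z)|/2)$.

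(b) For every open disc $D$, the set $E^{-1}(D)$ has infinitely many components. Each is bounded and is mapped properly onto $D$. Given a horizontal strip, all but finitely many components miss it and are mapped biholomorphically. In particular, $E$ is a covering over the complement of its critical values.
\end{lemma}

{\sc Proof}.
As $\im z\to\pm\infty$, the derivative $E'(z)$ is uniformly asymptotic to a non-zero multiple of $e^{\mp\ii nz}$. We can therefore choose $\delta_0$ and $Y_0$ so that $|E'(u)/E'(z)-1|\le1/2$ whenever $|u-z|\le\delta_0$ and $|\im z|\ge Y_0$. On this disc, $|E(u)-E(u')|\ge|E'(z)||u-u'|/2$, which gives (a).

By (a), a component of $E^{-1}(D)$ that contains a point $z$ with sufficiently large $|\im z|$ lies in $B(z,\delta_0)$ and is mapped biholomorphically onto $D$. The other components lie in a fixed strip. Since $P$ is bounded there, they lie in a fixed bounded set. Each of them is mapped properly, hence onto $D$, and so contains a preimage of the centre of $D$. There are thus finitely many of them. Finally, $E^{-1}(D)$ is unbounded by the Casorati--Weierstrass theorem, so the total number of components is infinite. \qed

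For a countably infinite set $\Omega$, let $\FSym(\Omega)$ be the group of permutations that move finitely many points. Let $\Alt(\Omega)$ be its subgroup of even permutations, which has index two. We use three classical facts (Dixon and Mortimer, 1996, Sections 3.3, 8.1 and 8.2).
\begin{list}{}{}
\item[(G1)] A primitive subgroup of $\FSym(\Omega)$ contains $\Alt(\Omega)$ (Jordan--Wielandt).
\item[(G2)] The group $\Alt(\Omega)$ is simple and non-abelian, and every non-trivial normal subgroup of $\FSym(\Omega)$ contains it.
\item[(G3)] Every automorphism of $\Alt(\Omega)$ or $\FSym(\Omega)$ is conjugation by a permutation of $\Omega$.
\end{list}

\begin{lemma}\label{lem:indep}
Let $E_1,\dots,E_N$ be as in Theorem~\ref{thm:sep}. Let $\Sigma$ be a periodically finite set containing their critical values, and let $\theta_0\notin\Sigma$. Consider the action of $\Pi=\pi_1(\C\setminus\Sigma,\theta_0)$ on the fibres $\Omega_j=E_j^{-1}(\theta_0)$. For each $i$, the subgroup that acts trivially on all $\Omega_j$ with $j\ne i$ acts transitively on $\Omega_i$.
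\end{lemma}

{\sc Proof}.
Let $G_j$ and $N_j$ be the image and the kernel of the action on $\Omega_j$.

Step 1. We show that $\Alt(\Omega_j)\subseteq G_j\subseteq\FSym(\Omega_j)$, dropping the index $j$. Every loop lies in a disc, so $G\subseteq\FSym(\Omega)$ by Lemma~\ref{lem:cover}(b). The group $G$ is transitive because $\C\setminus E^{-1}(\Sigma)$ is connected. By (G1), it remains to prove that $G$ is primitive.

Suppose that there is a non-trivial system of blocks. Each block is moved off itself by some element of $G$, so the blocks are finite. Transport them along paths to all fibres over $\C\setminus\Sigma$, and let $\Delta(z)$ denote the block containing $z$.

The sets $\Delta(z)$ are locally uniformly bounded near every $z_0\in\C$. To see this, take a disc $D$ about $E(z_0)$ that contains no point of $\Sigma$ except possibly its centre. Let $U$ be the component of $E^{-1}(D)$ containing $z_0$. The set $U\setminus E^{-1}(\Sigma)$ is connected. By path lifting, the blocks of its points all lie in the finitely many components of $E^{-1}(D)$ that meet one such block. These components are bounded.

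It follows that
\[
Q(z)=\prod_{z'\in\Delta(z)}z'
\]
extends to an entire function. It also follows that the union of the blocks meeting a bounded set is bounded. Hence all points of $\Delta(z)$ tend to infinity with $z$, and $Q$ is a non-constant polynomial. Near infinity we can write $Q=\chi^d$, where $\chi$ is injective and $\chi(z)=cz+O(1)$ with $c\ne0$.

Let $z\to+\infty$ along the real axis, avoiding $E^{-1}(\Sigma)$, and choose $z'\in\Delta(z)$ with $z'\ne z$. Since $Q(z')=Q(z)$, along a subsequence we have $z'=\zeta z+O(1)$ for a root of unity $\zeta\ne1$. If $\zeta=-1$, then $E(z')=-z+O(1)$. Otherwise $|E(z')|$ grows exponentially. Both contradict $E(z')=E(z)=z+O(1)$. Thus $G$ is primitive.

Step 2. We show that the image of $N_j$ in $G_i$ contains $\Alt(\Omega_i)$ for $i\ne j$. This image is normal, so by (G2) the only alternative is $N_j\subseteq N_i$. In that case $G_i$ is an infinite quotient of $G_j$, and by (G2) the quotient map is an isomorphism. The two groups are then both alternating or both of the form $\FSym$. By (G3), the isomorphism is induced by a bijection $\Omega_j\to\Omega_i$, which commutes with the action of $\Pi$.

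The two coverings are therefore isomorphic. This means that $E_j=E_i\circ L$ for an injective holomorphic function $L$ on $\C\setminus E_j^{-1}(\Sigma)$. Injectivity excludes essential singularities, so $L$ extends to an injective meromorphic function on $\C$, that is, a M\"obius transformation. A finite pole of $L$ would be an essential singularity of $E_j$. Hence $L(z)=\alpha z+c$.

Comparing growth along the real axis shows first that $\alpha$ is real and then that $\alpha=1$. The constant terms in $P_j(z)=c+P_i(z+c)$ show that $c$ is real. This contradicts the hypothesis.

Step 3. Suppose that two normal subgroups $N'$ and $N''$ of $\Pi$ have images in $G_i$ containing $\Alt(\Omega_i)$. Then so does $[N',N'']\subseteq N'\cap N''$, because $\Alt(\Omega_i)$ equals its commutator subgroup by (G2). By Step 2 and induction, the image of $\bigcap_{j\ne i}N_j$ contains $\Alt(\Omega_i)$, and so is transitive. \qed

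\end{document}
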